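\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,geometry}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Sharp component counts for approximation by\\ mixtures of multivariate Erlang distributions}
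\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many components a multivariate Erlang mixture with a common rate needs in order to approximate a density on $\R_+^d$. Nguyen proved that every density in $L^p$ is an $L^p$ limit of finite mixtures with rates $n=1,2,\dots$. We show that, for every such density, this can be done with at most $K_n$ components if and only if $K_n/n^{d/2}\to\infty$. We then find the exact order of the worst-case error of $K$-component mixtures, logarithmic factors included. On compact cubes, for Hölder smoothness $\alpha>0$, it is $(K^{-1/d}\sqrt{\log K})^{\min\{\alpha,2\}}$, and it is $K^{-\alpha/d}$ for densities bounded away from zero. On the whole orthant, for $1<p\le\infty$, intrinsic smoothness $\alpha\le2$ and no moment assumption, the $L^p$ error has order $(K/(\log K)^{(d-1)/2})^{-2\alpha/(2d+\alpha q)}$, where $1/p+1/q=1$. This exponent is $4d$ times the one previously known. Exact orders are also obtained under polynomial weights and moment conditions, including in total variation. The lower bounds allow the common rate to be chosen freely.
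\end{abstract}

\noindent\textbf{Keywords:} multivariate Erlang mixtures; density approximation; number of components; moment matching; lower bounds; exact approximation rates.

\section{Introduction}

Erlang mixtures with a common rate are a standard model for dependent nonnegative quantities, such as the losses in the several lines of an insurance portfolio. Their marginals, sums and many risk functionals have closed forms \cite{LeeLin,WillmotWoo}, and they can be fitted to censored data \cite{Verbelen}. The cost of fitting and evaluating such a model grows with its number of components. It is therefore natural to ask how large this number has to be.

Lee and Lin \cite{LeeLin} showed that the multivariate class is weakly dense. The work closest to ours is that of Nguyen \cite{Nguyen}, who used the Szász--Mirakjan--Kantorovich operator to prove that every density in $L^p(\R_+^d)$, $1\le p<\infty$, is the $L^p$ limit of finite Erlang mixtures $g_n$ with rate $n$. Under Hölder conditions of order $\alpha\le1$, that paper also bounds the error attainable with $K$ components by
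\begin{equation}\label{eq:old}
O\bigl(K^{-\alpha/(2d)}\bigr)\qquad\text{and}\qquad O\bigl(K^{-\alpha/[2d(2d+\alpha q)]}\bigr),
\end{equation}
on compact cubes and in weighted $L^p(\R_+^d)$, respectively. Here $1<p\le\infty$ and $1/p+1/q=1$. It gives no lower bounds and no component-count rate in $L^1$. We are not aware of any later improvement for this class.

Related results exist for other kernels. Nguyen, Nguyen, Westerhout and Guo \cite{NNWG} obtain $L^p$ rates for location-scale mixtures on $\R^d$ by a Maurey-type argument. Bochkina and Rousseau \cite{BR} treat univariate gamma mixtures with a common \emph{shape} and varying scales. Under tail conditions and integrability conditions on the ratios $f^{(j)}/f$, they obtain Hellinger error of order $K^{-\alpha}$ up to logarithms. Ma, Wu and Yang \cite{MWY} prove upper and lower bounds for the approximation of a Gaussian location mixture by a finite one. None of these results covers a common rate with integer shapes, for which the width of a component is tied to its location.

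This link between width and location governs the problem. An Erlang density with rate $n$ and mean $x$ has standard deviation $\sqrt{x/n}$. A fixed cube thus contains the means of about $n^d$ product kernels, all of which are kept by the truncation in \cite{Nguyen}, but only about $n^{d/2}$ of these kernels are essentially different. Our first theorem shows that $n^{d/2}$ is the exact threshold in the denseness theorem of \cite{Nguyen}: convergence with $K_n$ components is possible if and only if $K_n/n^{d/2}\to\infty$. The threshold is the same for every target density, whatever its smoothness or its tails.

Our second aim is to replace both bounds in \eqref{eq:old} by exact orders. For the classes considered in \cite{Nguyen}, and in the unweighted case for the second bound, these orders are
\[
K^{-\alpha/d}(\log K)^{\alpha/2}\qquad\text{and}\qquad
\left(\frac{K}{(\log K)^{(d-1)/2}}\right)^{-2\alpha/(2d+\alpha q)}.
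\]
The first logarithm is caused by zeros of the target, and it disappears for positive densities. The second reflects the geometry of the orthant: there are about $(\log V)^{d-1}$ dyadic boxes of volume $V$, and all of them are equally expensive to cover by kernels. Our theorems also treat higher smoothness, weights, moment conditions and $p=1$.

Several ideas in the proofs come from earlier work. Reducing a mixing measure by matching moments is standard \cite{GvdV}. Doing so on a quadratic partition is known for Poisson mixtures \cite{ShenWu,MaYang}, where the mixing variable is the Poisson mean; here it is the integer argument. We distribute the components among the blocks by a rearrangement argument of the kind used in nonlinear approximation \cite{DeVore}. Correcting the mixing weights in order to exploit higher smoothness is an idea found in \cite{Lorentz,HNP,KRV,BR}. One of our lower-bound arguments uses Esseen's bound on concentration functions \cite{Esseen}; a different Fourier method for counting components appears in \cite{MWY}.

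Section~\ref{sec:notation} introduces the notation and the basic kernel estimates. Section~\ref{sec:qual} gives the threshold theorem. Error bounds in terms of the scale are stated in Section~\ref{sec:scale}, and the exact orders in terms of the number of components in Section~\ref{sec:count}. The proofs occupy Section~\ref{sec:proofs}.

\section{Notation and technical preliminaries}\label{sec:notation}

Let $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, $\R_+=[0,\infty)$ and $Q_M=[0,M]^d$. Square roots and integer parts of vectors are taken coordinatewise. The exponent conjugate to $p\in[1,\infty]$ is always $q$. Put
\[
w_\nu(x)=(1+\|x\|_1)^\nu,\qquad \|h\|_{p;\nu}=\|h/w_\nu\|_{L^p(\R_+^d)},
\]
with the pointwise supremum when $p=\infty$. For $p<\infty$ this is the norm $\|\cdot\|_{p,\eta}$ of \cite{Nguyen} with $\eta=p\nu$. Unless stated otherwise, the positive constants $c,C$, and those implicit in $\asymp$, depend only on the fixed parameters $d,p,\nu,\tau,\alpha,M,B$ that occur in the statement at hand.

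For $1\le p<\infty$, let $\cD_p$ be the set of probability densities on $\R_+^d$ that lie in $L^p$. Let $\cD_\infty$ be the set of continuous probability densities that vanish at infinity. For $\lambda,\beta>0$, $z\in\mathbb C$ and $m\in\N_0^d$, write
\[
\pi_z(\lambda)=\frac{e^{-\lambda}\lambda^z}{\Gamma(z+1)},\qquad
\varphi_{m,\beta}(x)=\beta^d\prod_{j=1}^d\pi_{m_j}(\beta x_j),
\]
where $\varphi_{m,\beta}$ is extended to the boundary of $\R_+^d$ by continuity. It is the product of the Erlang densities with rate $\beta$ and shapes $m_j+1$.

\begin{definition}
For $K\in\N\cup\{\infty\}$, the class $\cE(\beta,K)$ consists of the densities $\sum_{m\in\N_0^d}a_m\varphi_{m,\beta}$ with $a_m\ge0$, $\sum_ma_m=1$, and at most $K$ nonzero weights. We set $\cE(K)=\bigcup_{\beta>0}\cE(\beta,K)$.
\end{definition}

For $\alpha>0$, $C^\alpha$ denotes the space of functions with bounded derivatives up to order $\lceil\alpha\rceil-1$, those of top order being Hölder continuous with exponent $\alpha+1-\lceil\alpha\rceil\in(0,1]$. It carries the usual norm.

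\begin{definition}
Let $\alpha,M,B>0$. The class $\cH^\alpha(M,B)$ consists of all $f\in\cD_1$ with $\|f\|_{C^\alpha(Q_{M+1})}\le B$. The subclass $\cH_+^\alpha(M,B)$ is defined by the further condition $f\ge1/B$ on $Q_{M+1}$.
\end{definition}

On the whole orthant we follow \cite{Nguyen} and measure increments by
\[
\varrho(x,y)=\frac{\|y-x\|_2}{\sqrt{1+\|x\|_1}}.
\]

\begin{definition}\label{def:F}
Let $0<\alpha\le2$, $1\le p\le\infty$, $\nu,\tau\ge0$ and $B\ge1$. A density $f\in\cD_1$ belongs to $\cF^\alpha_{p,\nu,\tau}(B)$ if $\int w_\tau f\le B$ and there are a measurable function $H$ and a vector field $v$ such that $\|H\|_{p;\nu}\le B$, $\|v(x)\|_2\sqrt{1+\|x\|_1}\le H(x)$, and
\begin{equation}\label{eq:envelope}
|f(y)-f(x)-v(x)\cdot(y-x)|\le H(x)\varrho(x,y)^\alpha
\end{equation}
whenever $x,y\in\R_+^d$ and $\varrho(x,y)\le1$. For $\alpha\le1$, the subclass $\cG^\alpha_{p,\nu,\tau}(B)$ is obtained by requiring \eqref{eq:envelope} with $v=0$ and for \emph{all} $x,y\in\R_+^d$.
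\end{definition}

The moment condition is void when $\tau=0$. The hypotheses of \cite[Corollaries 5.5 and 5.8]{Nguyen} amount to membership of $\cG^\alpha_{p,\nu,0}(B)$ for some $B$.

For $f\in\cD_1$ and $n\in\N$, the tensorized Szász--Mirakjan--Kantorovich operator is
\begin{equation}\label{eq:Kn}
\cK_nf(x)=\int_{\R_+^d}f(y)\varphi_{\lfloor ny\rfloor,n}(x)\dd y=\sum_ma_m\varphi_{m,n}(x),
\qquad a_m=\int_{\lfloor ny\rfloor=m}f(y)\dd y.
\end{equation}
Thus $\cK_nf\in\cE(n,\infty)$. As in \cite[Proposition 2.5 and Lemma 2.6]{Nguyen}, we have $\cK_nf(x)=\mathbb Ef(Y)$, where $Y_j=(Z_j+U_j)/n$ with independent $Z_j\sim\mathrm{Poisson}(nx_j)$ and $U_j\sim\mathrm{Unif}[0,1]$. In particular,
\begin{equation}\label{eq:moments}
\mathbb E[Y_j-x_j]=\frac1{2n},\qquad \mathbb E\|Y-x\|_2^2=\frac{\|x\|_1}{n}+\frac d{3n^2}.
\end{equation}

We use the following classical facts.
\begin{enumerate}
\item[(T1)] \emph{Carathéodory's theorem} \cite[Section 17]{Rockafellar}. A nonnegative combination of finitely many vectors in $\R^N$ is a nonnegative combination of at most $N$ of them.
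\item[(T2)] \emph{Convergence of convex functions} \cite[Theorem 10.8]{Rockafellar}. A sequence of finite convex functions on $\R^d$ that has finite limits on a dense set converges locally uniformly.
\item[(T3)] \emph{The two-constants theorem} \cite[Section 4.3]{Ransford}. There is $\vartheta\in(0,1)$ with the following property. If $F$ is holomorphic and $|F|\le1$ on $\{|z|<2\}$, and $|F|\le\eps\le1$ on $[-1,1]$, then $|F|\le\eps^\vartheta$ on $\{|z|\le1\}$.
\item[(T4)] \emph{Extension, and the inequalities of Jackson and Bernstein} \cite{Stein,Nikolskii}. Each $f\in C^\alpha(Q_{M+1})$ has an extension $\bar f$ with period $M+3$ in every variable and $\|\bar f\|_{C^\alpha}\le C\|f\|_{C^\alpha(Q_{M+1})}$. Let $\mathcal T_N$ be the space of trigonometric polynomials with this period and angular frequencies in $[-N,N]^d$. For $N\ge1$ there is a real $F_N\in\mathcal T_N$ with $\|\bar f-F_N\|_\infty\le CN^{-\alpha}\|\bar f\|_{C^\alpha}$. Every $F\in\mathcal T_N$ satisfies $\|\partial_jF\|_\infty\le N\|F\|_\infty$.
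\end{enumerate}

All our upper bounds rely on the analytic dependence of an Erlang density on its shape.

\begin{lemma}[Kernel bounds for complex shapes]\label{lem:kernel}
For $t\ge0$, $y\in\R$ and $\lambda>0$,
\[
\pi_t(\lambda)\le C(1+t)^{-1/2}e^{-(\sqrt\lambda-\sqrt t)^2},\qquad
|\pi_{t+iy}(\lambda)|\le\pi_t(\lambda)\,e^{y^2/(1+t)}.
\]
\end{lemma}

Given $L\in\N$, partition $\N_0^d$ into the blocks
\[
I_k=\{m\in\N_0^d: L(k_j-1)^2\le m_j<Lk_j^2\text{ for all }j\},\qquad k\in\N^d,
\]
and put $\Psi_l(\lambda)=l^{-1}\exp(-|\sqrt{\lambda/L}-l|)$ for $l\in\N$.

\begin{lemma}[Compression of one block]\label{lem:block}
Let $\beta>0$, $L\in\N$, $k\in\N^d$ and $r\in\N_0$. Let $h=\sum_{m\in I_k}a_m\varphi_{m,\beta}$ have nonnegative weights with sum $A$. There is a nonnegative combination $\tilde h$ of at most $r^d$ of the kernels $\varphi_{m,\beta}$, $m\in I_k$, such that
\[
|h(x)-\tilde h(x)|\le A\,e^{CL}2^{-r}\beta^d\prod_{j=1}^d\Psi_{k_j}(\beta x_j)\qquad(x\in\R_+^d),
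\]
where $C$ depends only on $d$. If $r\ge1$, the weights of $\tilde h$ sum to $A$. If $r=0$, then $\tilde h=0$.
\end{lemma}

\section{The threshold for qualitative approximation}\label{sec:qual}

Theorem 3.5 of \cite{Nguyen} provides, for each $f\in\cD_p$ with $p<\infty$, finite mixtures with rate $n$ that converge to $f$. Their sizes depend on $f$ and are not controlled. The next theorem identifies all admissible sizes.

\begin{theorem}[Sharp finite Erlang mixture approximation]\label{thm:threshold}
Let $d\in\N$, $1\le p\le\infty$ and $f\in\cD_p$, and let $(K_n)$ be a sequence in $\N$. There exist $g_n\in\cE(n,K_n)$ with $\|g_n-f\|_{L^p(\R_+^d)}\to0$ if and only if
\[
K_n/n^{d/2}\longrightarrow\infty.
\]
\end{theorem}

\begin{remark}
For example, $\lceil n^{d/2}\log\log(n+2)\rceil$ components suffice for every $f\in\cD_p$, while $O(n^{d/2})$ components suffice for none. The proof of necessity uses only convergence in $L^1_{\mathrm{loc}}$.
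\end{remark}

\section{Convergence rates in scale}\label{sec:scale}

We first allow infinitely many components. The next result extends the probabilistic estimates of \cite[Section 4]{Nguyen} to smoothness up to $2$ and to local hypotheses.

\begin{proposition}[Rates for the operator]\label{prop:scale}
For every $n\in\N$,
\begin{align}
\|\cK_nf-f\|_{p;\nu}&\le Cn^{-\alpha/2}&&(f\in\cF^\alpha_{p,\nu,\tau}(B)),\label{eq:scale-global}\\
\|\cK_nf-f\|_{L^\infty(Q_M)}&\le Cn^{-\min\{\alpha,2\}/2}&&(f\in\cH^\alpha(M,B)).\label{eq:scale-cube}
\end{align}
\end{proposition}

For positive densities, a different choice of weights makes use of all the smoothness and gains a logarithm.

\begin{proposition}[Corrected weights for positive densities]\label{prop:positive}
Let $\alpha,M,B>0$. For all sufficiently large $n$ and every $f\in\cH_+^\alpha(M,B)$, there is $g\in\cE(n,\infty)$ with
\[
\|g-f\|_{L^\infty(Q_M)}\le C(n\log n)^{-\alpha/2}.
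\]
\end{proposition}

\section{Exact rates in the number of components}\label{sec:count}

To pass to finite mixtures we compress the blocks of Lemma~\ref{lem:block}. On a cube, every relevant block receives the same number of components.

\begin{proposition}[Compact-set compression]\label{prop:cube-compress}
Let $M,\beta>0$, $L\in\N$ and $g\in\cE(\beta,\infty)$. There is $\tilde g\in\cE(\beta,K)$ with
\[
K\le C(\sqrt{\beta L}+L)^d,\qquad \|g-\tilde g\|_{L^\infty(Q_M)}\le C\beta^de^{-L}.
\]
\end{proposition}

\begin{theorem}[Exact compact-set rates]\label{thm:cube}
Let $d\in\N$, $\alpha,M>0$ and $s=\min\{\alpha,2\}$. There is $B_0$ such that, for every $B\ge B_0$ and all sufficiently large $K$,
\begin{align}
\sup_{f\in\cH^\alpha(M,B)}\ \inf_{g\in\cE(K)}\|g-f\|_{L^\infty(Q_M)}&\asymp K^{-s/d}(\log K)^{s/2},\label{eq:cube-a}\\
\sup_{f\in\cH_+^\alpha(M,B)}\ \inf_{g\in\cE(K)}\|g-f\|_{L^\infty(Q_M)}&\asymp K^{-\alpha/d}.\label{eq:cube-b}
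\end{align}
The lower bound in \eqref{eq:cube-a} holds for a single bounded density that does not depend on $K$.
\end{theorem}

On the whole orthant, the number of components given to a block depends on its mass and its position. For $1\le p\le\infty$ and $\nu,\tau\ge0$, define
\begin{equation}\label{eq:kappa}
\kappa=\nu+\tau+\frac dq,\qquad
K_*=\begin{cases}K,&\nu+\tau>0,\\ K/(\log(eK))^{(d-1)/2},&\nu=\tau=0.\end{cases}
\end{equation}

\begin{proposition}[Compression in weighted $L^p$ norms]\label{prop:compress}
Suppose that $\kappa>0$, $\beta\ge1$ and $K\ge2^{d+2}$. Let $g=\sum_ma_m\varphi_{m,\beta}\in\cE(\beta,\infty)$ and $S=\sum_ma_mw_\tau(m/\beta)<\infty$. There is $\tilde g\in\cE(\beta,K)$ with
\[
\|g-\tilde g\|_{p;\nu}\le CS\bigl(\beta K_*^{-2/d}\bigr)^\kappa.
\]
\end{proposition}

\begin{theorem}[Exact rates on the orthant]\label{thm:global}
Let $d\in\N$, $1\le p\le\infty$, $\nu,\tau\ge0$ and $0<\alpha\le2$. There is $B_0$ such that, for every $B\ge B_0$ and all sufficiently large $K$,
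\begin{equation}\label{eq:global}
\sup_{f\in\cF^\alpha_{p,\nu,\tau}(B)}\ \inf_{g\in\cE(K)}\|g-f\|_{p;\nu}\asymp K_*^{-\theta},
\qquad\theta=\frac{2\alpha\kappa}{d(\alpha+2\kappa)}.
\end{equation}
If $\alpha\le1$ and $\nu+\alpha/2>d/p$, then \eqref{eq:global} also holds for the smaller class $\cG^\alpha_{p,\nu,\tau}(B)$. If $\alpha\le1$ and $\nu+\alpha/2\le d/p$, that smaller class is empty.
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:old}]
For $\nu=\tau=0$ and $p>1$ we have $\theta=2\alpha/(2d+\alpha q)$, which is $4d$ times the exponent in \eqref{eq:old}. The gain is larger when $\nu>0$. For instance, with $d=\alpha=1$ in the uniform norm, $K^{-1/6}$ is replaced by the exact order $K^{-2/3}$. The last assertion of Theorem~\ref{thm:global} is our reason for localizing \eqref{eq:envelope}: in unweighted $L^p$ with $p\le2d/\alpha$, no density satisfies the global version.
\end{remark}

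\begin{remark}[Total variation]
Remark 5.9 of \cite{Nguyen} notes that truncation gives no rate in unweighted $L^1$. Take $p=1$ and $\nu=0$ in Theorem~\ref{thm:global}. If $\tau=0$, then $\theta=0$, so the worst-case error does not tend to zero. Under a moment bound of any order $\tau>0$, the exact order is $K^{-2\alpha\tau/[d(\alpha+2\tau)]}$.
\end{remark}

\begin{remark}
The classes increase with $B$, so the upper bounds hold for every $B$. They also apply to larger families, such as product-gamma mixtures. The lower bounds use the fact that the rate is common to all components, and we do not claim them for mixtures with component-specific rates.
\end{remark}

\section{Proofs and technical results}\label{sec:proofs}

\subsection{Kernel estimates and compression}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Stirling's formula gives $\Gamma(t+1)\ge c(1+t)^{1/2}(t/e)^t$ for $t\ge0$. For $t>0$, the inequality $\log u\le u-1$ at $u=\sqrt{\lambda/t}$ gives
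\[
t-\lambda+t\log(\lambda/t)\le-(\sqrt\lambda-\sqrt t)^2 .
\]
This proves the first bound, the case $t=0$ being trivial. For the second, put $a=t+1\ge1$. By the product formula for $\Gamma$,
\[
\left|\frac{\Gamma(a)}{\Gamma(a+iy)}\right|^2=\prod_{l\ge0}\left(1+\frac{y^2}{(a+l)^2}\right)\le e^{y^2(a^{-2}+a^{-1})}\le e^{2y^2/a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
First let $d=1$, and fix $\lambda>0$. Since $Lu^2\ge|u|-1/4$ for real $u$, Lemma~\ref{lem:kernel} gives
\begin{equation}\label{eq:Psi}
\pi_t(\lambda)\le C\Psi_k(\lambda)\qquad\text{if }t\ge0\text{ and }|\sqrt{t/L}-k|\le4.
\end{equation}
This applies in particular to $t\in I_k$. We claim that some real polynomial $P_\lambda$ of degree less than $r$ (the zero polynomial if $r=0$) satisfies
\begin{equation}\label{eq:poly}
|\pi_m(\lambda)-P_\lambda(m)|\le e^{CL}2^{-r}\Psi_k(\lambda)\qquad(m\in I_k).
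\end{equation}
If $k\le7$, then $I_k$ has at most $13L$ points. We interpolate exactly when $r\ge13L$, and otherwise take $P_\lambda=0$ and use \eqref{eq:Psi}.

If $k\ge8$, consider the disc $|z-Lk^2|\le4kL$. Its points $z=t+iy$ satisfy $t\ge Lk^2/2$, $y^2/(1+t)\le32L$ and $|\sqrt{t/L}-k|\le4$. By Lemma~\ref{lem:kernel} and \eqref{eq:Psi}, the entire function $z\mapsto\pi_z(\lambda)$ is bounded by $Ce^{32L}\Psi_k(\lambda)$ on this disc. The block $I_k$ lies in the concentric disc of half the radius. Cauchy's estimates therefore give \eqref{eq:poly} for the Taylor polynomial at $Lk^2$.

For general $d$, multiply these polynomials. By \eqref{eq:Psi} and \eqref{eq:poly}, for each $x\in(0,\infty)^d$ the function $m\mapsto\varphi_{m,\beta}(x)$ differs on $I_k$ by at most $e^{CL}2^{-r}\beta^d\prod_j\Psi_{k_j}(\beta x_j)$ from a polynomial of degree less than $r$ in each variable. Such polynomials form a space of dimension $r^d$. By (T1), there are weights $\tilde a_m\ge0$ on $I_k$, at most $r^d$ of them nonzero, with $\sum_m\tilde a_mP(m)=\sum_ma_mP(m)$ for every $P$ in this space. They do not depend on $x$, and their sum is $A$ if $r\ge1$. The function $\tilde h=\sum_m\tilde a_m\varphi_{m,\beta}$ satisfies the stated bound, which extends to the boundary by continuity.
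\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube-compress}]
Choose $1\le r\le C'L$ so that the factor $e^{CL}2^{-r}$ in Lemma~\ref{lem:block} is at most $e^{-L}$. Compress every block with $\|k\|_\infty\le\sqrt{\beta M/L}+2$. This preserves mass and uses at most $r^d(\sqrt{\beta M/L}+2)^d$ components. Since $\Psi_l\le1$, the total error is at most $\beta^de^{-L}$.

An index $m$ in any other block has $\sqrt{m_j}\ge\sqrt{\beta M}+\sqrt L$ for some $j$. By Lemma~\ref{lem:kernel}, it satisfies $\varphi_{m,\beta}\le C\beta^de^{-L}$ on $Q_M$. Move the total weight of all these indices to one of them.
\end{proof}

For the global result we need a counting estimate. We write $(y_N^\downarrow)_{N\ge1}$ for the decreasing rearrangement of a nonnegative family $(y_k)$ that tends to zero. We also put $\Pi(k)=k_1\cdots k_d$, and define $N_*$ from $N$ as in \eqref{eq:kappa}.

\begin{lemma}[Ordering the blocks]\label{lem:count}
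Let $\kappa>0$ and $\sigma_k=\|k\|_\infty^{-2(\nu+\tau)}\Pi(k)^{-1/q}$ for $k\in\N^d$. Then
$\sigma_N^\downarrow\le CN^{1/q}N_*^{-2\kappa/d}$.
\end{lemma}

\begin{proof}
Suppose that $\nu=\tau=0$, so that $\kappa=d/q$. Summing first over $k_d$ shows that at most $X(\log(eX))^{d-1}$ indices satisfy $\Pi(k)\le X$, for $X\ge1$. Hence the $N$th smallest value of $\Pi$ is at least $N/(\log(eN))^{d-1}$, which is the assertion.

Suppose that $\nu+\tau>0$, and put $\zeta=1/q+2(\nu+\tau)/d>1/q$. We must show that $\sigma_N^\downarrow\le CN^{-\zeta}$. Fix $t$ with $1/\zeta<t<q$. Since $t/q<1$,
\[
\sum_{2^i\le\|k\|_\infty<2^{i+1}}\sigma_k^t\le C2^{-2(\nu+\tau)ti}\,2^{id(1-t/q)}=C2^{id(1-t\zeta)}.
\]
At least $N/2$ of the $N$ largest terms have $\|k\|_\infty\ge(N/2)^{1/d}$. As $t\zeta>1$, summation over $i$ gives $(N/2)(\sigma_N^\downarrow)^t\le CN^{1-t\zeta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compress}]
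We use the blocks with $L=1$.

\emph{Step 1: adding the block errors.} Put $u=\sqrt{\beta x}$ and $\chi_k(x)=e^{-\|u-k\|_1/2}$. Then $\sum_k\chi_k\le C$, and the substitution $x_j=u_j^2/\beta$ gives $\int\chi_k\le C\beta^{-d}\Pi(k)$. By Hölder's inequality,
\[
\Bigl\|\sum_ky_k\chi_k\Bigr\|_{L^p}\le C\bigl\|\bigl(y_k(\beta^{-d}\Pi(k))^{1/p}\bigr)_k\bigr\|_{\ell^p}\qquad(y_k\ge0).
\]
Since $\beta\ge1$, we have $\|k\|_\infty^2\le2(1+\|u\|_2^2)(1+\|u-k\|_2^2)\le2\beta(1+\|x\|_1)(1+\|u-k\|_2^2)$. Therefore
\[
\frac{\prod_j\Psi_{k_j}(\beta x_j)}{w_\nu(x)}=\frac{\chi_k(x)^2}{\Pi(k)w_\nu(x)}\le\frac{C\beta^\nu\chi_k(x)}{\|k\|_\infty^{2\nu}\Pi(k)}.
\]
Combining the two displays yields
\begin{equation}\label{eq:synthesis}
\Bigl\|\sum_ky_k\beta^d\prod_j\Psi_{k_j}(\beta x_j)\Bigr\|_{p;\nu}\le C\beta^{\nu+d/q}\bigl\|\bigl(y_k\|k\|_\infty^{-2\nu}\Pi(k)^{-1/q}\bigr)_k\bigr\|_{\ell^p}.
\end{equation}

\emph{Step 2: ranking the blocks.} Let $A_k=\sum_{m\in I_k}a_m$ and $t_k=A_k\|k\|_\infty^{2\tau}$. For $m\in I_k$ we have $1+\|m\|_1/\beta\ge\|k\|_\infty^2/(2\beta)$. Hence $\sum_kt_k\le(2\beta)^\tau S$, and so $t_N^\downarrow\le(2\beta)^\tau S/N$. Put
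\[
z_k=t_k\sigma_k=A_k\|k\|_\infty^{-2\nu}\Pi(k)^{-1/q}.
\]
From $z_{2N-1}^\downarrow\le t_N^\downarrow\sigma_N^\downarrow$ and Lemma~\ref{lem:count}, we obtain
\begin{equation}\label{eq:rank}
z_N^\downarrow\le C\beta^\tau S\,N^{-1/p}N_*^{-2\kappa/d}.
\end{equation}

\emph{Step 3: allocating the components.} Let $K'=\lfloor K/2^{d+2}\rfloor$, and list the blocks of positive mass in order of decreasing $z_k$. Apply Lemma~\ref{lem:block} to the $N$th block with
\[
r_N=\lceil(K'/N)^{1/(2d)}\rceil\quad(N\le K'),\qquad r_N=0\quad(N>K').
\]
The sum $h$ of the compressed blocks has mass at most $1$. Its number of components is at most $2^d\sum_{N\le K'}(K'/N)^{1/2}\le2^{d+1}K'\le K-1$. By \eqref{eq:synthesis} and \eqref{eq:rank},
\[
\|g-h\|_{p;\nu}\le CS\beta^\kappa(K'_*)^{-2\kappa/d}\,\bigl\|\bigl(2^{-r_N}N^{-1/p}(K'_*/N_*)^{2\kappa/d}\bigr)_N\bigr\|_{\ell^p}.
\]
For $N\le K'$ we have $K'_*/N_*\le K'/N$ and $2^{-r_N}\le C(N/K')^{1+2\kappa/d}$, so the $N$th entry of the last sequence is at most $C(K')^{-1/p}$. For $N>K'$ we have $K'_*/N_*\le C(K'/N)^{1/2}$, so that entry is at most $CN^{-1/p}(K'/N)^{\kappa/d}$. The $\ell^p$ norm is therefore bounded. Since $K'_*\asymp K_*$, the function $h$ satisfies the required estimate.

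\emph{Step 4: restoring the mass.} Set $\tilde g=h+(1-\int h)\varphi_{m,\beta}$. If $\nu+d/q>0$, then \eqref{eq:Psi} and \eqref{eq:synthesis} show that $\|\varphi_{m,\beta}\|_{p;\nu}\to0$ as $\|m\|_\infty\to\infty$. A suitable $m$ then makes the added error as small as we wish. Otherwise $p=1$ and $\nu=0$, and for any $m$ the added error is $1-\int h\le\|g-h\|_{L^1}$.
\end{proof}

\subsection{Proofs of the rates in scale}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
Let $m=\lfloor ny\rfloor$. Since $|\sqrt{m_j}-\sqrt{ny_j}|\le1$, we have $\|\sqrt{nx}-\sqrt m\|_2^2\ge\frac n2\|\sqrt x-\sqrt y\|_2^2-d$. Lemma~\ref{lem:kernel} thus gives
\begin{equation}\label{eq:far}
\varphi_{m,n}(x)\le Cn^de^{-n\|\sqrt x-\sqrt y\|_2^2/4}\,\Omega_m(x),\qquad
\Omega_m(x)=\prod_j\frac{e^{-(\sqrt{nx_j}-\sqrt{m_j})^2/2}}{\sqrt{1+m_j}}.
\end{equation}
Here $\Omega_m\le1$ and $\int\Omega_m\le C$, so $\|\Omega_m\|_{L^p}\le C$.

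Let $f\in\cF^\alpha_{p,\nu,\tau}(B)$. If $\varrho(x,y)>1$, the left side of \eqref{eq:envelope} is at most $f(y)+(f(x)+H(x))\varrho(x,y)^2$. By \eqref{eq:moments}, we have $\mathbb E\varrho(x,Y)^2\le C/n$ and $|v(x)\cdot\mathbb E[Y-x]|\le CH(x)/n$. Jensen's inequality now gives
\[
|\cK_nf(x)-f(x)|\le Cn^{-\alpha/2}\bigl(H(x)+f(x)\bigr)+\int_{\varrho(x,y)>1}f(y)\varphi_{\lfloor ny\rfloor,n}(x)\dd y.
\]
With $D=\|\sqrt x-\sqrt y\|_2$ we have $\|y-x\|_2\le D(2\sqrt{\|x\|_1}+D)$, so $\varrho(x,y)>1$ forces $D>1/3$. By \eqref{eq:far} and Minkowski's inequality, the last integral has $L^p$ norm at most $Cn^de^{-n/36}$.

It remains to bound $\|f\|_{p;\nu}$. When $\|y-x\|_2\le1$, \eqref{eq:envelope} gives $f(x)\le2H(x)+f(y)$. Average this over $y\in x+[0,d^{-1/2}]^d$. The average of $f$ is a function of $x$ that is bounded by $d^{d/2}$ and has integral at most $1$. Hence $\|f\|_{p;\nu}\le C$, and \eqref{eq:scale-global} follows.

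Now let $f\in\cH^\alpha(M,B)$ and $x\in Q_M$. Take $v=\nabla f(x)$ if $\alpha>1$, and $v=0$ otherwise. Then $|f(y)-f(x)-v\cdot(y-x)|$ is at most $C\|y-x\|_2^{\min\{\alpha,2\}}$ for $y\in Q_{M+1}$, and at most $f(y)+C\|y-x\|_2^2$ for other $y$. In the latter case $\|\sqrt x-\sqrt y\|_2\ge\sqrt{M+1}-\sqrt M$. Thus \eqref{eq:moments} and \eqref{eq:far} give \eqref{eq:scale-cube}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
For $F\in\mathcal T_N$ with $N\le n/2$, define
\[
b_m(F)=\Bigl[\prod_j(I+\partial_j/n)^{m_j}F\Bigr](0).
\]
These coefficients are linear in $F$, and real when $F$ is real. Since $\sum_{l\ge0}(1+i\xi/n)^l\pi_l(nt)=e^{i\xi t}$, we have
\begin{equation}\label{eq:exact}
F=n^{-d}\sum_mb_m(F)\varphi_{m,n}\qquad\text{on }\R_+^d.
\end{equation}
On $\mathcal T_N$ with the supremum norm, $\|\partial_j/n\|\le N/n\le1/2$ by (T4). The operator
\[
V_m=\sum_jm_j\bigl(\log(I+\partial_j/n)-\partial_j/n\bigr),
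\]
defined by its power series, therefore has norm at most $\|m\|_1N^2/n^2$. As $\exp(\sum_jm_j\partial_j/n)$ is translation by $m/n$, we get $b_m(F)=(e^{V_m}F)(m/n)$. Consequently,
\begin{equation}\label{eq:bm}
|b_m(F)-F(m/n)|\le\bigl(e^{\|m\|_1N^2/n^2}-1\bigr)\|F\|_\infty.
\end{equation}

Take the polynomials $F_N$ and $F_{N'}$ of (T4), where
\[
N^2=\frac{\alpha\,n\log n}{8d(M+1)},\qquad N'=n^{1/4}.
\]
Write $b_m=b_m(F_N)$ and $W=\{m\in\N_0^d:m/n\in Q_{M+1/2}\}$. Apply \eqref{eq:bm} separately to $F_{N'}\in\mathcal T_{N'}$ and to $F_N-F_{N'}\in\mathcal T_N$, whose norm is at most $Cn^{-\alpha/4}$. For $m\in W$ this gives
\[
|b_m-f(m/n)|\le C\bigl(n^{-1/2}+n^{\alpha/8}n^{-\alpha/4}+N^{-\alpha}\bigr)=o(1),
\]
uniformly in $m$ and $f$. Since $f\ge1/B$ on $Q_{M+1}$, for large $n$ we have $b_m>0$ on $W$ and
\[
n^{-d}\sum_{m\in W}b_m=\int_{Q_{M+1/2}}f+o(1)\le1-c.
\]
Let $h=n^{-d}\sum_{m\in W}b_m\varphi_{m,n}$. Fix $x\in Q_M$, and let $Z_j\sim\mathrm{Poisson}(nx_j)$ be independent. By \eqref{eq:exact}, \eqref{eq:bm}, the Cauchy--Schwarz inequality and the Chernoff bound,
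\[
|F_N(x)-h(x)|\le C\bigl(\mathbb Ee^{2\|Z\|_1N^2/n^2}\bigr)^{1/2}\,\mathbb P(Z\notin W)^{1/2}\le Cn^Ce^{-cn}.
\]
Hence $\|h-f\|_{L^\infty(Q_M)}\le CN^{-\alpha}$. Finally, place the missing mass on one kernel that is at most $N^{-\alpha}$ on $Q_M$. Such a kernel exists by Lemma~\ref{lem:kernel}.
\end{proof}

\subsection{Local lower bounds and the threshold theorem}

The lower bounds rest on two observations. A mixture that varies quickly near a zero must have a large rate, and a mixture that is nearly constant must have many components per kernel width. Write $x^{[h]}=(e^hx_1,x_2,\dots,x_d)$.

\begin{lemma}[Three-point inequality]\label{lem:three}
If $g\in\cE(\beta,\infty)$, $x\in\R_+^d$ and $|h|\le1$, then
\[
g(x)\le e^{\beta x_1h^2}\sqrt{g(x^{[h]})\,g(x^{[-h]})}.
\]
\end{lemma}

\begin{proof}
Each kernel satisfies $\varphi_{m,\beta}(x)=e^{\beta x_1(\cosh h-1)}\bigl(\varphi_{m,\beta}(x^{[h]})\varphi_{m,\beta}(x^{[-h]})\bigr)^{1/2}$. Sum over $m$, and use the Cauchy--Schwarz inequality and $\cosh h-1\le h^2$.
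\end{proof}

Let $A_0=1+\log(16d)$. For a finite mixture $g=\sum_ma_m\varphi_{m,\beta}$ and $x\in(0,\infty)^d$, define
\[
\cN_g(x)=\#\bigl\{m:a_m>0,\ |m_j-\beta x_j|\le A_0\sqrt{\beta x_j}\text{ for all }j\bigr\}.
\]
Let $Q\subset(0,\infty)^d$ be a compact cube. A given index $m$ is counted only on a subset of $Q$ of volume at most $C_Q\beta^{-d/2}$, so
\begin{equation}\label{eq:integrated}
\int_Q\cN_g(x)\dd x\le C_QK\beta^{-d/2}\qquad(g\in\cE(\beta,K)).
\end{equation}
For $t\in\R^d$, let $x(t)$ be the point with coordinates $x_j\exp(t_j/\sqrt{\beta x_j})$.

\begin{lemma}[Local number of components]\label{lem:local}
There are $C_1,c>0$, depending only on $d$, with the following property. Let $g$ be a finite mixture with rate $\beta$, let $b>0$, and let $1\le T\le\frac12\min_j\sqrt{\beta x_j}$. If
\[
|g(x(t))/b-1|\le e^{-C_1T^2}\qquad(t\in[-2T,2T]^d),
\]
then $\cN_g(x)\ge cT^d$.
\end{lemma}

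\begin{proof}
Take $C_1=(4d+1)/\vartheta^d$, with $\vartheta$ from (T3), and put $\lambda=\beta x$. Let $\mu$ be the measure that has, for each $m$, mass $a_m\varphi_{m,\beta}(x)/b$ at the point with coordinates $(m_j-\lambda_j)/\sqrt{\lambda_j}$. In one variable,
\[
\pi_m(\lambda)e^{(m-\lambda)u}=\pi_m(\lambda e^u)e^{\lambda(e^u-1-u)} .
\]
With $u_j=t_j/\sqrt{\lambda_j}$, it follows that, for real $t$,
\begin{equation}\label{eq:mgf}
\Lambda(t):=\int e^{t\cdot z}\mu(\mathrm dz)=\frac{g(x(t))}{b}\,P(t),\qquad P(t)=\prod_je^{\lambda_j(e^{u_j}-1-u_j)}.
\end{equation}
Both $\Lambda$ and $P$ are entire. On the complex polydisc $\|t\|_\infty\le2T$ we have $|u_j|\le1$, and so $|P(t)|\le e^{\|t\|_2^2}\le e^{4dT^2}$. As $\mu$ is positive, we also have $|\Lambda(t)|\le\Lambda(\operatorname{Re}t)\le2e^{4dT^2}$ there.

Thus $F=(\Lambda-P)/(3e^{4dT^2})$ is bounded by $1$ on this polydisc and by $e^{-C_1T^2}$ on $[-T,T]^d$. Applying (T3) to one variable after another gives $|F|\le e^{-C_1\vartheta^dT^2}$ on the polydisc of radius $T$. Since $1-\cos u\ge u^2/3$ for $|u|\le1$, we deduce that
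\[
|\Lambda(i\xi)|\le|P(i\xi)|+3e^{-T^2}\le e^{-\|\xi\|_2^2/3}+3e^{-T^2}\qquad(\xi\in[-T,T]^d).
\]
The Fejér kernel $T^{-1}\int_{-T}^T(1-|\xi|/T)e^{i\xi z}\dd\xi$ is nonnegative and equals $1$ at $z=0$. Hence, for every $z\in\R^d$,
\[
\mu(\{z\})\le T^{-d}\int_{[-T,T]^d}\prod_j\Bigl(1-\frac{|\xi_j|}T\Bigr)e^{-i\xi\cdot z}\Lambda(i\xi)\dd\xi\le CT^{-d}.
\]
On the other hand, $\mu(\R^d)=\Lambda(0)\ge3/4$, and $\Lambda\le2e$ at each of the $2d$ signed coordinate vectors. By Markov's inequality, the mass of $\mu$ outside $[-A_0,A_0]^d$ is at most $4de^{1-A_0}=1/4$. This cube therefore has mass at least $1/2$, and so it contains at least $cT^d$ atoms.
\end{proof}

\begin{lemma}[The cost of a flat region]\label{lem:flat}
Let $Q\subset(0,\infty)^d$ be a compact cube and let $b>0$. There are $c,\eps_0>0$, depending on $Q$ and $b$, such that if $g\in\cE(\beta,K)$, $0<\eps\le\eps_0$ and $|g-b|\le\eps$ on $Q$, then
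\[
K^{2/d}\ge c\,\beta\min\{\beta,\log(1/\eps)\}.
\]
\end{lemma}

\begin{proof}
Let $Q'$ be the concentric cube with half the side length, and let $T=c'\sqrt{\min\{\beta,\log(1/\eps)\}}$. Choose $c'$ so small that $C_1c'^2\le1/2$ and that, for all $x\in Q'$, we have $2T\le\min_j\sqrt{\beta x_j}$ and $x(t)\in Q$ for $t\in[-2T,2T]^d$. Then choose $\eps_0\le b^2$ with $c'^2\log(1/\eps_0)\ge1$.

If $T<1$, then $\beta<c'^{-2}$, and the claim follows from $K\ge1$. If $T\ge1$, then Lemma~\ref{lem:local} applies at every $x\in Q'$, because $\eps/b\le\sqrt\eps\le e^{-C_1T^2}$. Now \eqref{eq:integrated} gives $K\ge c\beta^{d/2}T^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that $K_n/n^{d/2}\to\infty$. By truncation, smoothing and normalization, the compactly supported Lipschitz densities are dense in $\cD_p$. Any such density $f_0$ lies in $\cF^1_{p,0,1}(B)$ for some $B$. The weights of $\cK_nf_0$ satisfy $\sum_ma_mw_1(m/n)\le\int w_1f_0\le B$. Propositions~\ref{prop:scale} and~\ref{prop:compress}, with $\nu=0$ and $\tau=1$, give
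\[
\inf_{g\in\cE(n,K_n)}\|g-f\|_{L^p}\le\|f-f_0\|_{L^p}+Cn^{-1/2}+C\bigl(nK_n^{-2/d}\bigr)^{1+d/q}
\]
for large $n$. Letting $n\to\infty$ and then $f_0\to f$ proves sufficiency.

Conversely, suppose that $g_n\in\cE(n,K_n)$ converges to $f$ in $L^p$, and that $K_n/n^{d/2}$ is bounded along a subsequence. We work along that subsequence. Choose a compact cube $Q\subset(0,\infty)^d$ with $\int_Qf>0$. Convergence in $L^1_{\mathrm{loc}}$ and the continuity of translations in $L^1$ give
\[
\int_Q\int_{[-R,R]^d}|g_n(x+h/\sqrt n)-f(x)|\dd h\dd x\longrightarrow0\qquad(R\in\N).
\]
After passing to a further subsequence, the inner integral tends to zero for all $R$ and almost every $x\in Q$. Fix such an $x$ with $0<f(x)<\infty$, and put $b=f(x)$.

Take $\beta=n$ in the definition of $x(t)$. The maps $t\mapsto h=\sqrt n(x(t)-x)$ converge to $t\mapsto(\sqrt{x_j}\,t_j)_j$, locally uniformly together with their derivatives. Hence $g_n(x(t))\to b$ in $L^1_{\mathrm{loc}}(\mathrm dt)$. In \eqref{eq:mgf} for $g_n$, the factor $P_n(t)$ tends to $e^{\|t\|_2^2/2}$ locally uniformly. The convex functions $\Lambda_n$ therefore tend to $e^{\|t\|_2^2/2}$ in $L^1_{\mathrm{loc}}$. Every subsequence of them has a further subsequence that converges almost everywhere, so by (T2) the convergence is locally uniform. It follows that $g_n(x(t))\to b$ locally uniformly in $t$.

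For each fixed $T\ge1$, Lemma~\ref{lem:local} now applies for all large $n$. Thus $\cN_{g_n}(x)\to\infty$ on a subset of $Q$ of positive measure. By Fatou's lemma $\int_Q\cN_{g_n}\to\infty$, which contradicts \eqref{eq:integrated}.
\end{proof}

\subsection{Proofs of the exact component-count rates}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
\emph{Upper bounds.} Let $n=\lfloor c'K^{2/d}/\log K\rfloor$ and $L=\lceil(d+\alpha)\log n\rceil$. Proposition~\ref{prop:cube-compress} compresses any mixture with rate $n$ to at most $C(n\log n)^{d/2}$ components, with error at most $Cn^{-\alpha}$ on $Q_M$. If $c'$ is small, this number is at most $K$. Apply this to $\cK_nf$ and use \eqref{eq:scale-cube} to obtain the upper bound in \eqref{eq:cube-a}. Apply it to the mixture of Proposition~\ref{prop:positive} to obtain the one in \eqref{eq:cube-b}.

For the lower bounds, fix a compact cube $Q\subset(0,M)^d$ and a point $a\in(0,M)^d\setminus Q$.

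\emph{Lower bound in \eqref{eq:cube-a}.} Using smooth cutoffs and normalizing, choose a compactly supported density $f\in C^\alpha$ and $b>0$ such that $f=b$ on $Q$ and $f(x)=b|\log(x_1/a_1)|^s$ near $a$. Let $g\in\cE(\beta,K)$ and $\eps=\|g-f\|_{L^\infty(Q_M)}$. Then $\eps\ge g(a)>0$. We may assume that $\eps\le K^{-s/(2d)}$, since otherwise the bound holds for large $K$.

Define $h>0$ by $bh^s=100\eps$. For large $K$ we have
\[
g(a)\le\eps,\qquad g(a^{[h]})\ge99\eps,\qquad g(a^{[2h]})\le401\eps.
\]
Lemma~\ref{lem:three} at $a^{[h]}$ gives $e^{\beta Mh^2}\ge99/\sqrt{401}>e$. Thus $\beta\ge c\eps^{-2/s}$, which exceeds $\log(1/\eps)$ for large $K$. By Lemma~\ref{lem:flat},
\[
K^{2/d}\ge c\eps^{-2/s}\log(1/\eps)\ge c\eps^{-2/s}\log K,
\]
which is the required bound.

\emph{Lower bound in \eqref{eq:cube-b}.} Choose $\chi\in C_c^\infty((0,M)^d\setminus Q)$ with $0\le\chi\le1$ that equals $1$ near $a$ and is even in $x_1-a_1$. Let $b=(M+1)^{-d}$ and $\omega=DK^{1/d}$, where the constant $D\ge1$ is fixed below. The constants $C$ will not depend on $D$, and $K\ge D$ is taken large in terms of $D$. Put
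\[
f(x)=b\,\mathbf 1_{Q_{M+1}}(x)+\omega^{-\alpha}\chi(x)\sin(\omega(x_1-a_1)).
\]
The second term has integral zero and bounded $C^\alpha$ norm. So $f\in\cH_+^\alpha(M,B_0)$ for large $K$, with $B_0$ independent of $\omega$.

Suppose that some $g\in\cE(\beta,K)$ satisfies $\|g-f\|_{L^\infty(Q_M)}\le\omega^{-\alpha}/2$. Lemma~\ref{lem:flat} gives $\beta\min\{\beta,\log K\}\le CK^{2/d}$, and hence
\begin{equation}\label{eq:beta-small}
\beta\le CK^{2/d}/\log K.
\end{equation}
Let $G(z)=g(z,a_2,\dots,a_d)$ and $r=\lceil\log_2(K\omega^\alpha)\rceil\le C\log K$. At the nodes $t_l=a_1+(l+\frac12)\pi/\omega$, $0\le l\le r$, the value $G(t_l)$ is within $\omega^{-\alpha}/2$ of $b+(-1)^l\omega^{-\alpha}$. Taking the $r$th difference over these nodes, we find that
\begin{equation}\label{eq:difference}
K/2\le2^{r-1}\omega^{-\alpha}\le\Bigl|\sum_{l=0}^r(-1)^l\binom rlG(t_l)\Bigr|\le(\pi/\omega)^r\max_{[t_0,t_r]}|G^{(r)}|.
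\end{equation}
Now $e^{\beta z}G(z)$ is a polynomial with nonnegative coefficients. Therefore, for complex $z$ in a fixed small neighborhood of $a_1$,
\[
|G(z)|\le G(|z|)e^{\beta(|z|-\operatorname{Re}z)}\le Ce^{C\beta(\operatorname{Im}z)^2}.
\]
Apply Cauchy's estimate on discs of radius $\pi r/\omega$, which tends to zero. By \eqref{eq:beta-small}, the right side of \eqref{eq:difference} is at most
\[
C\,\frac{r!}{r^r}\,e^{C\beta r^2/\omega^2}\le CK^{C/D^2}.
\]
If $D$ is chosen so that the last exponent is at most $1/2$, this is a contradiction for large $K$. Hence every $g\in\cE(K)$ has error greater than $\omega^{-\alpha}/2=\frac12D^{-\alpha}K^{-\alpha/d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\emph{Step 1: the upper bound.} If $\kappa=0$, then $p=1$ and $\theta=0$, and the error is at most $2$. Suppose that $\kappa>0$. The weights in \eqref{eq:Kn} satisfy $\sum_ma_mw_\tau(m/n)\le\int w_\tau f\le B$. Propositions~\ref{prop:scale} and~\ref{prop:compress} therefore give
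\[
\inf_{g\in\cE(n,K)}\|g-f\|_{p;\nu}\le Cn^{-\alpha/2}+C\bigl(nK_*^{-2/d}\bigr)^\kappa.
\]
For $n=\lceil K_*^{4\kappa/[d(\alpha+2\kappa)]}\rceil$ and large $K$, both terms are at most $CK_*^{-\theta}$.

\emph{Step 2: the test densities.} We combine a fine oscillation, which forces a large rate, with widely spread mass, which is expensive at a large rate.

Fix a smooth probability density $\psi$ on $\R$ with support in $[1,2]$. For $\ell\in[1,\infty)^d$ put $\psi_\ell(x)=\prod_j\ell_j^{-1}\psi(x_j/\ell_j)$. This density is supported in the box $U_\ell=\prod_j[\ell_j,2\ell_j]$. Let $R$ be large. If $\nu+\tau>0$, let $\cL=\{(R,\dots,R)\}$. If $\nu=\tau=0$, let
\[
\cL=\Bigl\{(2^{i_1}R,\dots,2^{i_d}R): i\in\mathbb Z^d,\ \sum_ji_j=0,\ 2^{\|i\|_\infty}\le R^{1/4}\Bigr\}.
\]
Write $J=\#\cL$. Then $J=1$ in the first case and $J\asymp(\log R)^{d-1}$ in the second. The boxes $U_\ell$, $\ell\in\cL$, have volume $R^d$ and disjoint interiors, and $R^{3/4}\le\ell_j\le R^{5/4}$. Set
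\[
\eps=R^{-\kappa}J^{-1/q}=(RJ^{1/d})^{-\kappa}\le1,\qquad\delta=\delta_0\eps^{1/\alpha},
\]
where $\delta_0$ is fixed below.

Let $\Theta:\R\to[0,1]$ be smooth, $2$-periodic and not identically zero, with $\Theta(t)\Theta(t+1)=0$ for all $t$. Define $f=f_1+f_2+f_3$ by
\[
f_1(x)=\frac{\delta^\alpha}4\,\psi_{(1,\dots,1)}(x)\,\Theta\Bigl(\frac{\log x_1}{\delta}\Bigr),\qquad
f_2=\frac{R^{-\tau}}{4J}\sum_{\ell\in\cL}\psi_\ell,\qquad f_3=b\,\psi_{(3,\dots,3)},
\]
where $b\in[1/2,1]$ is chosen so that $\int f=1$. As $\delta\to0$, the integral $\int\psi(t)\Theta(\delta^{-1}\log t)\dd t$ tends to the mean of $\Theta$. We can therefore fix $\delta_0\le1/4$ so that $\int f_1\ge c\eps$ for all $R$.

\emph{Step 3: membership of the classes.} We have $\int w_\tau f\le C$, because $\cL=\{(R,\dots,R)\}$ when $\tau>0$. Let $h$ be $f_1$, $f_3$, or one of the $\psi_\ell$ with $\ell\in\cL$. In each case let $U_\ell$ be the box that supports $h$, let $V$ be its volume, and let $\underline\ell$ and $\bar\ell$ be its shortest and longest sides. Then $V\ge1$, $\bar\ell^{1/2}\le\underline\ell$ and $\bar\ell/\underline\ell\le V$. Take $v=\nabla h$ if $\alpha>1$, and $v=0$ otherwise. By scaling, and because $f_1$ has bounded $C^\alpha$ norm, for all $x,y$ we have
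\begin{equation}\label{eq:bump}
|h(y)-h(x)-v(x)\cdot(y-x)|\le\frac CV\Bigl(\frac{\|y-x\|_2}{\underline\ell}\Bigr)^\alpha,\qquad\|v(x)\|_2\le\frac C{V\underline\ell}.
\end{equation}
Suppose that $\varrho(x,y)\le1$ and that $x$ or $y$ lies in $U_\ell$. Then $1+\|x\|_1\le C\bar\ell\le C\underline\ell^2$. It follows that $\|y-x\|_2\le C\underline\ell\,\varrho(x,y)$ and $x\in\prod_j[0,C\ell_j]$. So $CV^{-1}$ times the indicator of this last box is an admissible $H$ for $h$ in Definition~\ref{def:F}, and its $L^p$ norm is at most $C$. Since $f$ is a combination of such functions $h$ with nonnegative coefficients of sum at most $3$, we obtain $f\in\cF^\alpha_{p,\nu,\tau}(B_0)$ with $B_0$ independent of $R$.

Now let $\alpha\le1$. We claim that, for all $x,y\in\R_+^d$,
\[
|h(y)-h(x)|\le C\Bigl(\frac{\|y-x\|_2}{1+\|x\|_1}\Bigr)^\alpha=Cw_{-\alpha/2}(x)\varrho(x,y)^\alpha.
\]
If $\|x\|_1\le4d\bar\ell$, this follows from \eqref{eq:bump} and $\bar\ell/\underline\ell\le V$. Otherwise $h(x)=0$, and $h(y)\ne0$ implies $\|y\|_1\le\|x\|_1/2$. Then $\|y-x\|_2\ge c(1+\|x\|_1)$, and the claim follows from $h\le C$. If $\nu+\alpha/2>d/p$, then $\|w_{-\alpha/2}\|_{p;\nu}<\infty$, and so $f\in\cG^\alpha_{p,\nu,\tau}(B_0)$ after enlarging $B_0$.

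In the next two steps we show that, for a small constant $c_1\in(0,1]$, all large $R$, and every $\beta>0$ and $g\in\cE(\beta,K)$,
\begin{equation}\label{eq:claim}
K\le c_1JR^{d/2}\eps^{-d/\alpha}\quad\Longrightarrow\quad\|g-f\|_{p;\nu}\ge c\eps.
\end{equation}

\emph{Step 4: rates $\beta\le\delta^{-2}$.} Let $E=\{f_1>0\}\subset[1,2]^d$. For $x\in E$, the points $x^{[\pm\delta]}$ lie in $[0,3)^d$, and $f$ vanishes at both by the choice of $\Theta$. Lemma~\ref{lem:three} gives
\[
g(x)\le\frac{e^2}2\Bigl(|g-f|(x^{[\delta]})+|g-f|(x^{[-\delta]})\Bigr)\qquad(x\in E).
\]
Integrating over $E$, we obtain
\[
c\eps\le\int_Ef\le\int_Eg+\int_E|g-f|\le C\|g-f\|_{L^1(Q_3)}\le C\|g-f\|_{p;\nu}.
\]

\emph{Step 5: rates $\beta>\delta^{-2}$.} Here $\beta\ge\eps^{-2/\alpha}\ge1$. Call a component $m$ of $g$ \emph{near} if $m/\beta\in\prod_j[\ell_j/2,3\ell_j]$ for some $\ell\in\cL$. Let $W$ be the total weight of the near components, and let $U=\bigcup_{\ell\in\cL}U_\ell$.

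If $m$ is not near, then for each $\ell\in\cL$ there is a $j$ with $|\sqrt{\beta x_j}-\sqrt{m_j}|\ge\frac14\sqrt{\beta\ell_j}$ on $U_\ell$. By Lemma~\ref{lem:kernel}, the kernel $\varphi_{m,\beta}$ gives $U_\ell$ mass at most $C\beta\ell_je^{-\beta\ell_j/16}\le Ce^{-R^{3/4}/20}$. Thus, for large $R$,
\begin{equation}\label{eq:U}
\int_Ug\le W+CJe^{-R^{3/4}/20}\le W+\tfrac1{16}R^{-\tau},\qquad\int_Uf=\tfrac14R^{-\tau}.
\end{equation}

If $m$ is near, with associated $\ell$, then the $j$th coordinate under $\varphi_{m,\beta}$ has mean $(m_j+1)/\beta$ and variance $(m_j+1)/\beta^2\le4\ell_j/\beta$. By Chebyshev's inequality, at least half of the mass of $\varphi_{m,\beta}$ lies in the box centered at its mean with half-sides $\sqrt{8d\ell_j/\beta}$. This box has volume $C(R/\beta)^{d/2}$, and for large $R$ it lies in $\prod_j[\ell_j/4,4\ell_j]$. Let $\Sigma$ be the union of these boxes, one for each near component. Under the hypothesis of \eqref{eq:claim},
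\[
|\Sigma|\le CKR^{d/2}\eps^{d/\alpha}\le Cc_1JR^d.
\]
On $\Sigma$ we have $f=f_2\le CR^{-\tau-d}/J$. So if $c_1$ is small enough,
\begin{equation}\label{eq:Sigma}
\int_\Sigma g\ge\tfrac12W,\qquad\int_\Sigma f\le\tfrac1{32}R^{-\tau}.
\end{equation}

Put $\Delta=\|g-f\|_{L^1(U\cup\Sigma)}$. By \eqref{eq:U}, $\frac3{16}R^{-\tau}\le\Delta+W$. By \eqref{eq:Sigma}, $W\le2\Delta+\frac1{16}R^{-\tau}$. Hence $\Delta\ge R^{-\tau}/24$. The set $U\cup\Sigma$ has volume at most $CJR^d$. On it $w_\nu\le CR^\nu$, because $\cL=\{(R,\dots,R)\}$ when $\nu>0$. Hölder's inequality gives
\[
R^{-\tau}/24\le\Delta\le CR^\nu(JR^d)^{1/q}\|g-f\|_{p;\nu}.
\]
This completes the proof of \eqref{eq:claim}.

\emph{Step 6: the choice of $R$.} Given $K$, put
\[
X=K_*^{2\alpha/[d(\alpha+2\kappa)]},\qquad R=DX(K_*/K)^{2/d},
\]
where $D\ge1$ is a constant. When $K$ is large in terms of $D$, we have $\log R\asymp\log K$. Hence $J\asymp(K/K_*)^2$ and $RJ^{1/d}\asymp DX$, with constants independent of $D$. Consequently,
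\[
JR^{d/2}\eps^{-d/\alpha}=J^{1/2}(RJ^{1/d})^{d(\alpha+2\kappa)/(2\alpha)}\asymp D^{d(\alpha+2\kappa)/(2\alpha)}K.
\]
Fix $D$ so large that the hypothesis of \eqref{eq:claim} holds. Every $g\in\cE(K)$ then has error at least $c\eps\asymp X^{-\kappa}=K_*^{-\theta}$. By Step 3, this proves the lower bound for both classes.

\emph{Step 7: the empty case.} Let $\alpha\le1$, and suppose that $f\in\cG^\alpha_{p,\nu,\tau}(B)$. We show that $\nu+\alpha/2>d/p$, which is automatic if $p=\infty$. Choose $y$ with $f(y)>0$. The set $\{f>f(y)/2\}$ has finite measure, and outside it
\[
H(x)\ge\tfrac12f(y)\varrho(x,y)^{-\alpha}\ge c_{f,y}\,w_{-\alpha/2}(x).
\]
Since $w_{-\nu-\alpha/2}$ is bounded and $\|H\|_{p;\nu}<\infty$, it follows that $w_{-\nu-\alpha/2}\in L^p(\R_+^d)$. For $p<\infty$ this means that $p(\nu+\alpha/2)>d$.
\end{proof}

\end{document}
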